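# A Direct Proof of Stability for Multi-layer Predictor Feedback with State-dependent Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shang and Diagne recently designed a multi-layer predictor feedback for a nonlinear Ordinary Differential Equation (ODE) driven through a transport Partial Differential Equation (PDE) with recycling and friction. The transport speed depends on a moving-window integral of the ODE state. They established well-posedness and global asymptotic stability in the supremum norm by nonlinear backstepping. We give a short, self-contained proof of their theorem for the same controller. As in their work, the ODE is forward complete, the speed lies between two positive constants, the recycling term is uniformly Lipschitz, and the initial profile is Lipschitz and compatible with the controller. A change of variable shows that the control law has one effect: after the initial profile has left the domain, the ODE receives its nominal feedback. Existence, uniqueness and the stability estimate all follow from this equivalence and one contraction argument. No backstepping transformation, target system or norm equivalence is needed. The proof covers both flux and density actuation, and it requires only global asymptotic stability of the nominal loop in place of input-to-state stability.

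## 1 Introduction

### 1.1 State of the art of predictor feedback analysis

Delay compensation by prediction goes back to Smith [11]. Manitius and Olbrot [10] and Artstein [1] made it applicable to unstable linear plants. For nonlinear plants, a widely used analysis represents the delay by a transport PDE and applies a backstepping transformation. It was developed for constant delays in [8] and for state-dependent delays in [2].

Li, Shang and Diagne [9] carried this approach over to actuators with source terms and with a speed determined by the recent history of the plant. Their main result is [9, Theorem 9], and to our knowledge theirs is its only earlier proof. That proof constructs a backstepping transformation and an inverse, each with its own four predictor equations. The transformations are verified by differentiating these equations in space and time, and two further lemmas compare the norms. Well-posedness uses a method of steps for the initial predictor and a separate fixed-point theorem for the target system, quoted from an earlier conference paper. Stability is then deduced from input-to-state stability (ISS) of the nominal loop.

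A second line of work argues directly on trajectories, and our strategy comes from it. For constant delays, Karafyllis and Krstic [6, Theorem 2.1] bound the transient by forward completeness and then use the nominal stability estimate. In [7] they reduce first-order hyperbolic PDEs to integral delay equations. Irscheid, Gehring, Deutscher and Rudolph [5] use the solution of a linear hyperbolic PDE to reduce a PDE–ODE system to an ODE with delayed input.

The closest work in method is that of Strecker, Aamo and Cantoni [12]. They predict the part of the solution that the input cannot yet influence, treat the value at the uncontrolled boundary as a virtual input, and integrate backwards along characteristics. Their global theorem assumes state-independent speeds and globally Lipschitz data. Their theorem for speeds depending on the PDE state is local. Neither covers the system of [9].

### 1.2 Contributions

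We carry out the trajectory approach for the plant and controller of [9].

**(1) An equivalent form of the control law.** The interpretation of the predictors as future values of the plant is due to [9, Section 2.2], where it motivates the design. We prove it by a substitution in the integrals and base the whole argument on it. The control law holds at all times if and only if the ODE receives its nominal feedback from the end of the first transit onward.

**(2) Well-posedness from one fixed point.** A single Volterra equation on a bounded interval defines the controller and describes the first transit. After that, the ODE state solves the delay-free nominal equation. The PDE state is given by an explicit formula at all times.

**(3) Stability without ISS.** Under the remaining assumptions of [9], global asymptotic stability of the nominal loop suffices, and the resulting $\mathcal{KL}$ bound is explicit.

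The proof uses only calculus for Lipschitz functions, basic ODE theory, Gronwall's inequality and the contraction principle. It invokes no lemma of [9] or of the other works above.

Section 2 states the theorem and derives the integral equations on which the proof rests. Section 3 states three lemmas and deduces the theorem. Section 4 concludes. The lemmas are proved in Appendices A and B.

## 2 Mixed PDE–ODE system with recycle, friction and state-dependent speed

### 2.1 Problem statement and main result

Fix $D,\tau>0$ and write $\|\cdot\|$ for the supremum norm. For $x\in[0,D]$ and $t\ge0$, consider

$$\dot X(t)=f\big(X(t),\,m(R(t))\,u(0,t)\big),\qquad R(t):=\int_{t-\tau}^tX(s)\,ds,\tag{1}$$

$$\partial_tu(x,t)=\lambda(R(t))\,\partial_xu(x,t)+g(x,u(0,t))+c(x)u(x,t),\tag{2}$$

$$m(R(t))\,u(D,t)=U(t),\tag{3}$$

with $X=h$ on $[-\tau,0]$ and $u(\cdot,0)=u_0$. Here $X(t)\in\mathbb R^n$ and $u(x,t)\in\mathbb R$. The functions $f,\lambda,g,c$ are $C^1$, and $f(0,0)=0$. The factor $m$ is either $m=\lambda$ (flux actuation) or $m\equiv1$ (density actuation).

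**Assumption 1.** The plant is strongly forward complete in the form stated in [9]: there are a smooth function $\Theta$ and $\mathcal G_1,\mathcal G_2,\mathcal G_3\in\mathcal K_\infty$ such that, for all $X$ and $w$,

$$\mathcal G_1(|X|)\le\Theta(X)\le\mathcal G_2(|X|),\qquad \nabla\Theta(X)\cdot f(X,w)\le\Theta(X)+\mathcal G_3(|w|).\tag{4}$$

**Assumption 2.** There are $\kappa\in C^1(\mathbb R^n;\mathbb R)$ with $\kappa(0)=0$ and $\eta\in\mathcal{KL}$ such that every solution of

$$\dot X=f(X,\kappa(X))\tag{5}$$

satisfies $|X(t)|\le\eta(|X(0)|,t)$ for all $t\ge0$.

**Assumption 3.** There are constants with $0<\underline\lambda\le\lambda\le\bar\lambda$ on $\mathbb R^n$. We write $\underline m$ and $\bar m$ for the resulting positive bounds on $m$.

**Assumption 4.** There is $L_g>0$ such that $g(x,0)=0$ and $|g(x,v_1)-g(x,v_2)|\le L_g|v_1-v_2|$ for all $x,v_1,v_2$.

The controller of [9] is

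$$U(t)=m(p_3(0,t))\left[\frac{\kappa(p_1(D,t))}{m(p_3(D,t))\,K(D,D,t)}-\int_0^D\frac{g(D-y,p_2(y,t))}{K(D,y,t)\,\lambda(p_3(y,t))}\,dy\right].\tag{6}$$

For $x\in[0,D]$, the predictors solve

$$p_1(x,t)=X(t)+\int_0^x\frac{f\big(p_1(y,t),\,m(p_3(y,t))\,p_2(y,t)\big)}{\lambda(p_3(y,t))}\,dy,\tag{7}$$

$$p_2(x,t)=K(x,x,t)\,u(x,t)+\int_0^x\frac{K(x,x,t)}{K(x,y,t)}\,\frac{g(x-y,p_2(y,t))}{\lambda(p_3(y,t))}\,dy,\tag{8}$$

$$p_3(x,t)=\int_{t-\tau}^t\gamma(s,\sigma(x,t))X(s)\,ds+\int_0^x\gamma(\sigma(y,t),\sigma(x,t))\frac{p_1(y,t)}{\lambda(p_3(y,t))}\,dy,\tag{9}$$

$$\sigma(x,t)=t+\int_0^x\frac{dy}{\lambda(p_3(y,t))}.\tag{10}$$

The weight $\gamma(s,\theta)$ equals $1$ if $\theta-\tau\le s\le\theta$ and $0$ otherwise, and

$$K(x,y,t)=\exp\int_0^y\frac{c(x-z)}{\lambda(p_3(z,t))}\,dz.\tag{11}$$

A *state at time $t$* consists of a continuous history $X|_{[t-\tau,t]}$ and a Lipschitz profile $u(\cdot,t)$. Its *size* is the sum of their supremum norms. An initial state $(h,u_0)$ is *compatible* if (3) and (6) hold at $t=0$, that is, if $u_0(D)$ equals the bracket in (6) at $t=0$.

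A *strong solution* has $X\in C^1([0,\infty))$ and $u$ locally Lipschitz on $[0,D]\times[0,\infty)$. It takes the initial data, satisfies (2) almost everywhere, and satisfies the other equations for every $t\ge0$.

**Theorem 1.** *Let Assumptions 1–4 hold. For every state, equations (7)–(11) have exactly one continuous solution, so the feedback (6) is well defined. For every compatible pair of a continuous $h$ and a Lipschitz $u_0$, the closed loop (1)–(3), (6)–(11) has exactly one strong solution. There is $\mathcal L\in\mathcal{KL}$, independent of the initial state, such that*

$$\sup_{s\in[t-\tau,t]}|X(s)|+\|u(\cdot,t)\|\le\mathcal L\big(\|h\|+\|u_0\|,\,t\big)\qquad\text{for all }t\ge0.\tag{12}$$

**Remark 2 (Relation to [9]).** In [9], the system $\dot X=f(X,\kappa(X)+\omega)$ is assumed to be ISS. Setting $\omega=0$ gives Assumption 2. Hence the case $m=\lambda$ of Theorem 1 contains [9, Theorem 9].

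Assumption 2 is strictly weaker than ISS. For example, take $n=1$, $f(X,w)=w$ and $\kappa(X)=-\tanh X$. Assumptions 1 and 2 hold with $\Theta(X)=X^2$ and $\eta(r,t)=\operatorname{arsinh}(e^{-t}\sinh r)$, but $\omega\equiv2$ makes $X$ unbounded.

The case $m\equiv1$, $c\equiv0$, $g(x,v)=g_0(x)v$ gives [9, Theorem 2]. The statement of that theorem names only Assumptions 1 and 2. We read it with Assumption 3 in force, since [9] imposes that assumption beforehand and uses it in the proof.

### 2.2 Integral form along the characteristics

We work with the ODE state $X$ and the outflow value $Y(t)=u(0,t)$. Extend $c$, $g(\cdot,v)$ and $u_0$ to $x>D$ by their values at $x=D$. For continuous $X,Y$ and $t\le\theta$, set

$$\begin{aligned}
\ell(t,\theta)&=\int_t^\theta\lambda(R(s))\,ds,\\
E(t,\theta)&=\exp\int_t^\theta c(\ell(s,\theta))\,ds,\\
J(t,\theta)&=\int_t^\theta E(s,\theta)\,g(\ell(s,\theta),Y(s))\,ds.
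\end{aligned}\tag{13}$$

The characteristic that reaches $x=0$ at time $\theta$ is at position $\ell(t,\theta)$ at time $t$. The factor $E$ is the friction gain along it, and $J$ is the contribution of recycling.

Taken in order, each integrand in (13) is locally bounded and locally Lipschitz in $\theta$, uniformly for $s$ in bounded sets. Therefore *$\ell$, $E$ and $J$ are locally Lipschitz in $(t,\theta)$*, even if $X$ and $Y$ are only continuous. We also set

$$T_*=D/\underline\lambda,\qquad \bar E=e^{T_*\|c\|}.$$

No characteristic takes longer than $T_*$ to cross the domain.

Integrating (1) in time and (2) along a characteristic (see Lemma 4) gives

$$X(\theta)=X(t)+\int_t^\theta f\big(X(s),m(R(s))Y(s)\big)\,ds,\tag{14}$$

$$Y(\theta)=E(t,\theta)\,u(\ell(t,\theta),t)+J(t,\theta),\tag{15}$$

as long as $\ell(t,\theta)\le D$. For fixed $t$, these are closed equations for $(X,Y)$. Their only datum is the state at time $t$, and the input $U$ does not appear.

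**Definition 3.** A *forecast* from a state at time $t$ is a continuous pair $(X,Y)$ on an interval $[t,T]$ such that $X$ continues the given history, $\ell(t,T)=D$, and (14)–(15) hold for all $\theta\in[t,T]$.

If $X$ is continuous on all of $[-\tau,\infty)$, define $T(t)$ by $\ell(t,T(t))=D$. By Assumption 3, this function is continuous and increasing, and $t<T(t)\le t+T_*$. Thus it maps $[0,\infty)$ onto $[T(0),\infty)$.

## 3 Well-posedness and stability of the closed loop

Assumptions 1–4 are in force from now on. The first lemma solves (15) for $u$, the second matches (14)–(15) with the predictor, and the third solves them for $(X,Y)$.

**Lemma 4 (Reconstruction from the Outflow).** *Let $X$ be continuous on $[-\tau,\infty)$ and let $Y$ be locally Lipschitz on $[0,\infty)$. Then (2) has exactly one locally Lipschitz solution with $u(0,\cdot)=Y$. It is the function determined by (15) for $0\le t\le\theta\le T(t)$, and*

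$$\|u(\cdot,t)\|\le C_1\sup_{s\ge t}|Y(s)|,\qquad C_1=\bar E(1+L_gT_*).\tag{16}$$

**Lemma 5 (Predictors are Forecasts).** *Fix a state at time $t$. The formulas*

$$\ell(t,\sigma(x,t))=x,\qquad (p_1,p_2,p_3)(x,t)=(X,Y,R)(\sigma(x,t))\tag{17}$$

*give a bijection between forecasts from this state and continuous solutions of (7)–(11). For a forecast on $[t,T]$ and the corresponding input (6), condition (3) holds at time $t$ if and only if*

$$m(R(T))\,Y(T)=\kappa(X(T)).\tag{18}$$

**Lemma 6 (Unique Forecast).** *Every state has exactly one forecast, and its component $Y$ is Lipschitz. There is $\alpha\in\mathcal K_\infty$ with $\alpha(r)\ge r$ such that the forecast from any state of size $r$ satisfies $|X|+|Y|\le\alpha(r)$.*

Lemmas 4 and 5 are proved in Appendix A, and Lemma 6 in Appendix B.

**Proof of Theorem 1.** Lemmas 5 and 6 give the assertion about (7)–(11). Let $[0,T_0]$ be the interval of the forecast from $(h,u_0)$. Note that $T_0\le T_*$.

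*Step 1: the meaning of the control law.* Let $(X,u)$ have the regularity of a strong solution, take the initial data, and satisfy (1)–(2). We impose no condition at $x=D$. Put $Y=u(0,\cdot)$.

By (1) and Lemma 4, the restriction of $(X,Y)$ to $[t,T(t)]$ is a forecast from the state at time $t$. By Lemma 6 it is the only one. In particular, $T(0)=T_0$. By Lemma 5, condition (3) with input (6) holds at time $t$ exactly when (18) holds with $T=T(t)$. Since $T(\cdot)$ maps $[0,\infty)$ onto $[T_0,\infty)$, we obtain

$$\text{(3) and (6) hold for all }t\ge0\iff m(R(s))\,Y(s)=\kappa(X(s))\ \text{ for all }s\ge T_0.\tag{19}$$

*Step 2: uniqueness.* By Step 1 and Lemma 4, every strong solution has the following description.

- (a) On $[0,T_0]$, the pair $(X,Y)$ is the forecast from $(h,u_0)$.
- (b) On $[T_0,\infty)$, the function $X$ solves (5) starting from $X(T_0)$, and $Y=\kappa(X)/m(R)$.
- (c) The profile $u$ is obtained from $(X,Y)$ by Lemma 4.

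The vector field in (5) is $C^1$, so (a)–(c) determine $(X,u)$.

*Step 3: existence.* Define $(X,Y)$ by (a) and (b). Assumption 2 makes this possible for all time. By compatibility and Lemma 5, the two definitions of $Y(T_0)$ agree. The function $Y$ is Lipschitz on $[0,T_0]$ and $C^1$ on $[T_0,\infty)$, so it is locally Lipschitz. On both intervals $\dot X=f(X,m(R)Y)$, and the right-hand side is continuous. Hence $X\in C^1([0,\infty))$.

Define $u$ by (c). Then $u$ is locally Lipschitz and (1)–(2) hold. Both $u(\cdot,0)$ and $u_0$ satisfy (15) with $t=0$ and $\theta\in[0,T_0]$. Since $E>0$ and $\ell(0,\cdot)$ maps $[0,T_0]$ onto $[0,D]$, they coincide. Step 1 now applies, and (19) gives the boundary condition.

*Step 4: stability.* Let $r=\|h\|+\|u_0\|$ and $a_+=\max\{a,0\}$. Define the nonincreasing function

$$\beta(s)=\eta\big(\alpha(r),(s-T_*)_+\big).$$

Assumption 2 at time $0$ gives $\eta(a,0)\ge a$. Thus Lemma 6 gives $|X(s)|\le\alpha(r)\le\beta(s)$ for $-\tau\le s\le T_0$. For $s\ge T_0$, property (b) gives

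$$|X(s)|\le\eta(\alpha(r),s-T_0)\le\beta(s).$$

Put $\rho(a)=\max_{|z|\le a}|\kappa(z)|$. Lemma 6 and (b) also give

$$|Y(s)|\le\beta(s)+\rho(\beta(s))/\underline m\qquad\text{for all }s\ge0.$$

By (16), the left-hand side of (12) is therefore at most $\chi(\beta(t-\tau))$, where

$$\chi(a)=a+C_1\big(a+\rho(a)/\underline m\big)$$

is of class $\mathcal K_\infty$. Hence (12) holds with the $\mathcal{KL}$ function

$$\mathcal L(r,t)=\chi\Big(\eta\big(\alpha(r),(t-\tau-T_*)_+\big)\Big)+re^{-t}.$$

The last term serves only to make the decrease in $t$ strict. ∎

## 4 Conclusion

Under Assumptions 1–4 and for compatible Lipschitz profiles, the closed loop of [9] evolves in two phases. During the first transit, the ODE state and the outflow follow a forecast that does not depend on the input. Afterwards the ODE follows the nominal delay-free dynamics. Throughout, the actuator state is an explicit functional of the ODE state and the outflow. This description yields well-posedness and global asymptotic stability for both types of actuation, without ISS of the nominal loop.

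## Appendix A. Proofs of the representation lemmas

### A.1 Proof of Lemma 4

Let $\xi=\ell(0,\cdot)$ and $\Omega=\{(t,\theta):0\le t\le\theta\le T(t)\}$. The map

$$(t,\theta)\mapsto(x,t)=(\xi(\theta)-\xi(t),\,t)$$

is a bijection from $\Omega$ onto $[0,D]\times[0,\infty)$. Its inverse is given by $\theta=\xi^{-1}(x+\xi(t))$. By Assumption 3, both maps are $C^1$ and Lipschitz, so they preserve null sets and local Lipschitz continuity.

Let $u$ be locally Lipschitz with $u(0,\cdot)=Y$, and put

$$F(t,\theta)=E(t,\theta)\,u(\ell(t,\theta),t).$$

Then $F$ is locally Lipschitz and $F(\theta,\theta)=Y(\theta)$. We have $\partial_t\ell=-\lambda(R(t))$ and $\partial_tE=-c(\ell)E$. By Rademacher's theorem [4], a locally Lipschitz function is differentiable almost everywhere. Hence, almost everywhere,

$$\partial_tF=E\cdot\big(\partial_tu-\lambda(R(t))\,\partial_xu-c\,u\big)\big|_{x=\ell(t,\theta)}.$$

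Consequently (2) holds almost everywhere if and only if

$$\partial_tF(t,\theta)=E(t,\theta)\,g(\ell(t,\theta),Y(t))\quad\text{almost everywhere in }\Omega.\tag{A.1}$$

If (A.1) holds, Fubini's theorem lets us integrate it from $t$ to $\theta$ for almost every $\theta$. This gives (15), which extends to all of $\Omega$ by continuity. Conversely, (15) says that $F=Y(\theta)-J$, and differentiating in $t$ gives (A.1).

Equation (15) determines exactly one function, namely

$$u(\ell(t,\theta),t)=\frac{Y(\theta)-J(t,\theta)}{E(t,\theta)}.\tag{A.2}$$

This function is locally Lipschitz because $Y$, $J$ and $E$ are, and $E>0$. Taking $\theta=t$ gives $u(0,t)=Y(t)$. This proves existence and uniqueness.

For $t\le s\le\theta\le t+T_*$, both $1/E(t,\theta)$ and $E(s,\theta)/E(t,\theta)$ are at most $\bar E$. Since $|g(x,v)|\le L_g|v|$, formula (A.2) gives (16). ∎

### A.2 Proof of Lemma 5

We omit the fixed argument $t$ from $p_i$, $\sigma$ and $K$.

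Let $(X,Y)$ be any continuous pair on $[t,T]$ such that $X$ continues the history and $\ell(t,T)=D$. Define $(p,\sigma)$ by (17). Then $\sigma(0)=t$ and $\sigma'=1/\lambda(p_3)$, which is (10). Make the substitution

$$s=\sigma(y),\qquad ds=\frac{dy}{\lambda(p_3(y))}.\tag{A.3}$$

The right-hand side of (9) becomes

$$\int_{t-\tau}^{\sigma(x)}\gamma(s,\sigma(x))X(s)\,ds=R(\sigma(x)),\tag{A.4}$$

so (9) holds. Since $\ell(\sigma(y),\sigma(x))=x-y$, the same substitution in (11) gives

$$K(x,x)=E(t,\sigma(x)),\qquad \frac{K(x,x)}{K(x,y)}=E(\sigma(y),\sigma(x)).$$

It therefore turns (7) and (8) into (14) and (15) at $\theta=\sigma(x)$. Thus $(p,\sigma)$ solves (7)–(11) if and only if $(X,Y)$ is a forecast.

Next we show that every continuous solution $(p,\sigma)$ comes from exactly one such pair. By (10), $\sigma$ is an increasing $C^1$ diffeomorphism from $[0,D]$ onto $[t,T]$, where $T=\sigma(D)$. The only candidate is

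$$(X,Y)=(p_1,p_2)\circ\sigma^{-1}.$$

It continues the history because $p_1(0)=X(t)$. Substitution (A.3) is valid by (10), so (9) and (A.4) give $p_3=R\circ\sigma$. It follows that $\frac{d}{dx}\ell(t,\sigma(x))=1$. Hence (17) holds and $\ell(t,T)=D$.

Finally, $p_3(0)=R(t)$, so (3) with input (6) says that $u(D,t)$ equals the bracket in (6). Multiply this equality by $K(D,D)>0$ and move the integral to the left. By (8) at $x=D$, the result is

$$p_2(D)=\frac{\kappa(p_1(D))}{m(p_3(D))}.$$

By (17), this is (18). ∎

## Appendix B. Well-posedness of the forecast: proof of Lemma 6

The equations are invariant under time shifts. We may therefore take $t=0$ and call the state $(h,u_0)$, with size $r$. Compatibility is not assumed.

Let $0<b\le T_*$ and $Z=(X,Y)\in C([0,b];\mathbb R^{n+1})$. Compute $R,\ell,E,J$ using $X=h$ on $[-\tau,0)$, and put

$$(\Phi Z)(\theta)=\Big(h(0)+\int_0^\theta f\big(X,m(R)Y\big)\,ds,\ \ E(0,\theta)\,u_0(\ell(0,\theta))+J(0,\theta)\Big).$$

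The value $(\Phi Z)(\theta)$ depends only on $Z|_{[0,\theta]}$. The function $\Phi Z$ is Lipschitz, by the observation after (13) and the Lipschitz continuity of $u_0$. A forecast is precisely a fixed point of $\Phi$ on an interval $[0,T]$ with $\ell(0,T)=D$. In particular, forecasts are Lipschitz.

*A priori bound.* Let $Z=\Phi Z$ on $[0,b]$. Then

$$|Y(\theta)|\le\bar Er+\bar EL_g\int_0^\theta|Y(s)|\,ds.$$

Gronwall's inequality gives $|Y|\le C_2r$, where $C_2=\bar Ee^{\bar EL_gT_*}\ge1$. By (4),

$$\frac{d}{d\theta}\Theta(X)\le\Theta(X)+\mathcal G_3(\bar mC_2r).$$

Hence, on $[0,b]$,

$$|X|+|Y|\le\alpha(r):=C_2r+\mathcal G_1^{-1}\Big(e^{T_*}\big[\mathcal G_2(r)+\mathcal G_3(\bar mC_2r)\big]\Big).\tag{B.1}$$

*Lipschitz estimate.* Let $Z$ and $\tilde Z$ be continuous on $[0,b]$ and bounded by $M$. Put

$$d(s)=\max_{[0,s]}|Z-\tilde Z|,\qquad I(\theta)=\int_0^\theta d(s)\,ds.$$

Below, $C$ denotes constants that depend only on $M$, the state and the system. The arguments of $f,m,\lambda,g,c,u_0$ and of the exponential stay in fixed compact sets, on which these functions are bounded and Lipschitz.

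For $0\le s\le\theta\le b$ we obtain, each bound from the preceding one,

$$|R-\tilde R|(s)\le\tau\,d(s),\qquad|\ell-\tilde\ell|(s,\theta)\le CI(\theta),\qquad|E-\tilde E|(s,\theta)\le CI(\theta).$$

Consequently, when $Z$ is replaced by $\tilde Z$:

- the integrand $f(X,m(R)Y)$ changes by at most $Cd(s)$;
- the term $E(0,\theta)u_0(\ell(0,\theta))$ changes by at most $CI(\theta)$;
- the integrand of $J(0,\theta)$ changes by at most $C(d(s)+I(\theta))$.

Since $\theta\le T_*$, there is $L_M>0$ such that

$$|\Phi Z-\Phi\tilde Z|(\theta)\le L_M\int_0^\theta d(s)\,ds.\tag{B.2}$$

*Uniqueness.* For two forecasts, (B.2) gives $d(\theta)\le L_M\int_0^\theta d$ on their common interval, with $M$ any bound for both. By Gronwall's inequality they agree there. They also end at the same time, because $\ell(0,\cdot)$ is strictly increasing and each ends when it reaches $D$.

*Existence.* Take $b=T_*$ and $M=\alpha(r)+1$. Let $\Pi$ be the nearest-point projection of $\mathbb R^{n+1}$ onto the closed ball of radius $M$ about the origin. It is 1-Lipschitz, so the map $Z\mapsto\Phi(\Pi\circ Z)$ satisfies (B.2) on all of $C([0,T_*];\mathbb R^{n+1})$.

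We use Bielecki's weighted norm [3],

$$\|Z\|_*=\max_{\theta\in[0,T_*]}e^{-2L_M\theta}|Z(\theta)|.$$

Since $d(s)\le e^{2L_Ms}\|Z-\tilde Z\|_*$, the map is a contraction with constant $1/2$ in this norm. Let $Z$ be its fixed point.

We have $|Z(0)|=|(h(0),u_0(0))|\le r<M$. Suppose that $|Z|$ first reaches $M$ at a time $b'\le T_*$. Then $Z=\Phi Z$ on $[0,b']$, and (B.1) gives $|Z(b')|\le\alpha(r)<M$, a contradiction. Thus the projection is never active, and $Z=\Phi Z$ on $[0,T_*]$.

Since $\ell(0,T_*)\ge\underline\lambda T_*=D$, there is $T\le T_*$ with $\ell(0,T)=D$. The restriction of $Z$ to $[0,T]$ is a forecast, and it satisfies (B.1). ∎
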